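# The Graves–Lai Bound in Finite Time: An Index Algorithm for Linear Bandits That Is Both Instance Optimal and Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Indexed Minimum Empirical Divergence (IMED) algorithm attains the exact asymptotic regret of the multi-armed bandit. Bian and Tan adapted it to linear bandits with varying arm sets and left asymptotic optimality open. We give a deterministic, anytime index algorithm, CertIMED, that attains the Graves–Lai constant $c^*$ with a finite-time remainder containing no inverse gap. For a fixed arm set that has an intercept, or whose best mean reward is bounded away from zero, its regret at every horizon $T$ is at most
$$c^*\log T+\widetilde O\big((1+c^*)(d\sqrt{\log T}+d^2)\big).$$
Here $d$ is the dimension, and $\widetilde O$ hides only logarithms of $d$, $c^*$, $\log T$ and the number of arms $K$. A corresponding bound holds for arm sets that recur in an arbitrary order. On every sequence of arm sets fixed in advance, the same algorithm has regret $O\big(\sqrt{dT(d\wedge\log K)\log(e+T/d)}\big)$. This matches the minimax lower bound of Li, Wang and Zhou up to a constant, and so also closes the gap left in their work.

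## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses a vector from a set of arms and observes a noisy linear function of it. There are two standards of optimality. A *minimax optimal* algorithm has the smallest worst-case regret up to a constant factor. An *asymptotically optimal* algorithm has regret $(c^*+o(1))\log T$ on each instance, where $c^*$ is the constant in the lower bound of Graves and Lai (1997).

For Gaussian multi-armed bandits, the second standard is informative at finite horizons. Simple index rules have regret $c^*(\log T+O(\sqrt{\log T}))$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Chapter 8). We prove a bound of this kind for linear bandits, with an algorithm that also meets the first standard.

### 1.1 Motivation and Related Work

Bian and Tan (2024) extended IMED (Honda and Takemura, 2015) to linear bandits with varying arm sets and proved worst-case bounds. Balagopalan and Jun (2025) analyzed a randomized relative. Neither paper reaches $c^*$, and the first proposes this as future work.

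Other methods do reach $c^*$. Lattimore and Szepesvári (2017) treated a fixed arm set, and Hao et al. (2020) treated finitely many arm sets drawn i.i.d. Degenne et al. (2020), Tirinzoni et al. (2020) and Kirschner et al. (2021) gave incremental algorithms, and Wagenmaker and Foster (2023) developed a general non-asymptotic theory. To our knowledge, every explicit remainder in this line of work grows at least polynomially in $1/\Delta_{\min}$, the inverse of the smallest gap.

This is a serious limitation. The theory was motivated by instances where $c^*$ is bounded while $\Delta_{\min}$ is arbitrarily small. On those instances, such a remainder exceeds $c^*\log T$ until $T$ is exponential in a power of $1/\Delta_{\min}$. Methods based on experimental design (Wagenmaker et al., 2021; Lee et al., 2021) use informative arms in finite time, but give up the exact constant.

The worst case was also unresolved. For $K$ arms per round, Li et al. (2019) proved a lower bound of order $\sqrt{dT\log K\log(T/d)}$ and an upper bound with additional iterated logarithms. Jin (2026), who studies adaptively chosen arm sets, lists no sharper bound for arm sets fixed in advance.

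We address both questions with one algorithm. A structural fact explains why inverse gaps can be avoided: an arm whose gap is much smaller than $1/c^*$ cannot supply a noticeable share of the information in an optimal allocation (Lemma 8). Table 1 compares the guarantees.

| Algorithm | Worst-case regret | Reaches $c^*$? | Remainder free of $1/\Delta_{\min}$? |
|---|---|---|---|
| LinIMED-3 (Bian and Tan) | $d\sqrt T\log T$ | Not shown | – |
| SupLinIMED (Bian and Tan) | $\sqrt{dT\log^3(KT)}$ | Not shown | – |
| VCL-SupLinUCB (Li et al.) | $\sqrt{dT\log K\log T}\,\mathrm{poly}(\log\log KT)$ | Not shown | – |
| IDS (Kirschner et al.) | $d\sqrt T\log T$ | Fixed set | No |
| SOLID (Tirinzoni et al.) | Depends on the number of arm sets | I.i.d. sets | No |
| CertIMED (this paper) | $\sqrt{dT(d\wedge\log K)\log(e+T/d)}$ | Fixed, i.i.d. or recurrent sets | Yes |

*Table 1: Guarantees for stochastic linear bandits.*

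## 2 Problem Statement

**Notations.** We write $\|x\|_M=\sqrt{x^\top Mx}$, and $a\wedge b$ and $a\vee b$ for the minimum and maximum. The letter $C$ denotes a constant that depends only on the bound $S$ below and may change from line to line. Ties are broken by a fixed rule.

**The Stochastic Linear Bandit Model.** Finite arm sets $A_1,A_2,\ldots\subset\mathbb R^d$ are fixed before play. In round $t$ the learner sees $A_t$, pulls $X_t\in A_t$ and observes $Y_t=\langle\theta,X_t\rangle+\eta_t$. The $\eta_t$ are independent and 1-sub-Gaussian. For $T\ge2$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\max_{x\in A_t}\langle\theta,x-X_t\rangle .$$

**Assumption 1.** All arms have norm at most 1, $\|\theta\|\le S$, and $|A_t|\le K$, where $K\ge2$. The learner knows $K$, but not $S$ or $T$.

The next assumption is used only for the instance-dependent results. The *pool* is the family of distinct sets among $A_1,\dots,A_T$.

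**Assumption 2.** Each set $A$ in the pool has a unique optimal arm $x^*(A)$. For some $W\le T$, each set in the pool occurs in every $W$ consecutive rounds. The learner knows neither the pool nor $W$.

A fixed arm set has $W=1$. For a *pair* $b=(A,x)$ with $A$ in the pool and $x\in A$, put
$$x_b=x,\qquad z_b=x^*(A)-x,\qquad\Delta_b=\langle\theta,z_b\rangle.$$
For nonnegative weights $\alpha=(\alpha_b)$, define
$$V_\alpha=\sum_b\alpha_bx_bx_b^\top,\qquad c(\alpha)=\sum_b\alpha_b\Delta_b,\qquad|\alpha|=\sum_b\alpha_b .$$
We call $\alpha$ a *certificate* if
$$V_\alpha\succeq 2z_bz_b^\top/\Delta_b^2\qquad\text{for every pair with }\Delta_b>0. \tag{1}$$
The Graves–Lai constant $c^*$ is the infimum of $c(\alpha)$ over certificates.

Finally, set
$$\kappa=d\wedge\log(2K),\qquad\rho(n)=\sqrt{d\kappa n\log(e+n/d)},\qquad\lambda(n)=\frac{\rho(n)}{d\log(e+n/d)} .$$
The function $\lambda(n)$ is increasing, and $\lambda(n)/\sqrt n$ is decreasing and at most 1.

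## 3 Description of the CertIMED Algorithm

The algorithm *records* only its exploratory pulls. From these it computes
$$V=I+\sum X_tX_t^\top,\qquad\hat\theta=V^{-1}\sum X_tY_t.$$
It also keeps a clock $s$, counters $n,q,B$, and a list of the distinct arm sets seen so far. We omit the round index from these quantities. In round $t$ it uses
$$\beta=(d+8)\log s,\qquad L=f(t)+\beta,\qquad\text{where } f(t)=\log t+2\log\log(et).$$

**Empirical divergences.** Let $\hat x(A)$ maximize $\langle\hat\theta,\cdot\rangle$ over $A$. For a listed pair $b=(A,x)$, put
$$\hat z_b=\hat x(A)-x,\qquad\hat\Delta_b=\langle\hat\theta,\hat z_b\rangle,\qquad r_b=\sqrt\beta\,\|\hat z_b\|_{V^{-1}}.$$
The pair is a *challenger* if $x\ne\hat x(A)$. The minimum empirical divergence of $A$ is
$$D(A)=\min_{\text{challengers }b\text{ in }A}\ \frac{\hat\Delta_b^2}{2\|\hat z_b\|_{V^{-1}}^2},$$
with $D(A)=\infty$ for a singleton.

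**The index.** Each listed pair carries a working gap $g_b$, initially 0. Before computing the index, replace each $g_b$ by $g_b\vee(\hat\Delta_b-r_b)$. If some pair then has $g_b>\hat\Delta_b+r_b$, *reset* every $g_b$ to $\hat\Delta_b-r_b$.

Let $N$ be the number of challengers, $p=\log(eN)\sqrt{L/d}$ and $\delta=1/(BL)$. With $b,b'$ ranging over challengers, define
$$h_b=\frac{g_b^2}{2\|\hat z_b\|_{V^{-1}}^2},\qquad\pi_b=\frac{h_b^{-p}}{\sum_{b'}h_{b'}^{-p}},\qquad J(x)=\sum_b\pi_b\frac{\langle x,V^{-1}\hat z_b\rangle^2}{\|\hat z_b\|_{V^{-1}}^2}.$$
The index of any listed pair $a$ is
$$I_a=\frac{g_a+\delta}{J(x_a)}\in(0,\infty]. \tag{2}$$
The pair of minimum index may not be available in the current round. The algorithm therefore opens an *order* for it and waits.

**Probes.** Rough gap estimates come from a second rule. Let $\nu(x)=\|x\|_{V^{-1}}^2$, and for $x\in A_t$ let
$$U(x)=\max_{x'\in A_t}\Big(\langle\hat\theta,x'\rangle+\sqrt{\beta\nu(x')}\Big)-\Big(\langle\hat\theta,x\rangle-\sqrt{\beta\nu(x)}\Big).$$
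An arm is *cheap* if $U(x)<\lambda(n)\nu(x)$.

> **Algorithm 1: CertIMED.** Start with $s=3$, $n=1$, $q=0$, $B=1$ and no open order. In round $t$:
>
> 1. Add $A_t$ to the list if it is new.
> 2. Suppose that no order is open, $q<\sqrt t$, and $8\beta\le\min_{A\text{ listed}}D(A)<L$. Then update the working gaps and open an order for the pair $a$ of minimum index. Its *price* is $y=g_a+\delta$.
> 3. Follow the first rule that applies.
>    - **Probe.** If $A_t$ has a cheap arm, pull the cheap arm with the largest $\nu$. Record the pull and cancel any open order.
>    - **Fill.** If the open order is for a pair $(A_t,x)$, pull $x$. Record the pull, close the order, and set $q\leftarrow q+1$ and $B\leftarrow B+(1\wedge y)$.
>    - **Greedy.** If $D(A_t)\ge8\beta$, pull $\hat x(A_t)$.
>    - **Fallback.** Let Algorithm 2 play the round, and set $n\leftarrow n+1$.
> 4. A greedy round with $D(A_t)\ge L$ is *certified*. After any other round, set $s\leftarrow s+1$.

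No allocation program is solved. Apart from the list lookup, a round takes $O(Kd^2)$ operations. A further $O(Kd^2)$ per listed set is needed when a pull is recorded or an order is opened. For a fixed arm set, this is the cost of LinUCB.

### 3.1 Description of the Fallback Algorithm

The fallback uses the layered elimination of Auer (2002) and Chu et al. (2011). Following Audibert and Bubeck (2009) and Li et al. (2019), it varies the confidence level with the accuracy. Our level is additive in $\kappa$ and the distance from the last layer, which avoids any loss from the number of layers.

> **Algorithm 2.** Restart after blocks of $m=1,2,4,\ldots$ calls. In a block, let $H\ge0$ be the least integer with $2^{-H}\le\rho(m)/m$. Each layer $j\in\{1,\ldots,H\}$ has its own ridge statistics $(V_j,\hat\theta_j)$, with regularizer $I$, and a width
> $$\omega_j=2^{-j}\big/\sqrt{128(\kappa+H-j)}.$$
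> Given an arm set $A^1$, do the following for $j=1,\dots,H$.
>
> - If some $x\in A^j$ has $\|x\|_{V_j^{-1}}>\omega_j$, pull it, give the observation to layer $j$ only, and stop.
> - Otherwise *pass* the layer, keeping $A^{j+1}=\{x\in A^j:\langle\hat\theta_j,x\rangle\ge\max_{x'\in A^j}\langle\hat\theta_j,x'\rangle-2^{1-j}\}$.
>
> If all layers are passed, pull any arm of $A^{H+1}$ and discard the observation.

### 3.2 Relation to IMED and LinIMED

IMED explores when the empirical divergence of some arm falls below roughly $\log t$, and it pulls that arm. LinIMED likewise scores each arm by its own gap and uncertainty. In a linear model, however, the cheapest evidence about an arm may come from another arm, or from another arm set. CertIMED separates the two decisions. The smallest divergences determine, through $\pi$, which comparisons need evidence. The index (2) determines where to obtain it.

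### 3.3 Relation to Information Directed Sampling and Other Work

Comparing regret with information against softly weighted alternatives is an idea found in Degenne et al. (2020) and Kirschner et al. (2021). From these papers we also take the positive price for optimal arms, and from the latter the discarding of greedy observations and the separate clock. The analysis of orders follows the greedy method for fractional covering (Young, 2001). The probe rule is related to regret-weighted designs (Wagenmaker et al., 2021; Lee et al., 2021) and to the quadratic bonuses in *Linear Contextual Bandits with Quasi-Optimism* (2026). Our contribution is to bound every cost, including that of learning the gaps, in terms of a certificate.

## 4 Theorem Statements

All upper bounds below concern Algorithm 1, under Assumption 1.

**Theorem 1.** *Under Assumption 2, every certificate $\alpha$ satisfies*
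$$R_T\le c(\alpha)\log T+C\Lambda^3\Big[(1+c(\alpha))\sqrt{d\log T}+d^2\big(c(\alpha)+\sqrt{W|\alpha|}\big)\Big],$$
*where $\Lambda=\log(d+K+W+|\alpha|+\log T)$.*

For a fixed arm set, the certificate can be eliminated. Say that $A$ *has an intercept* if some $v$ satisfies $\langle v,x\rangle=1$ for all $x\in A$.

**Theorem 2.** *Let $A_t=A$ for all $t$, with a unique optimal arm of mean $\mu^*$. Let $\chi=1$ if $A$ has an intercept, and $\chi=1+1/|\mu^*|$ otherwise. Then*
$$R_T\le c^*\log T+C\chi\,(1+c^*)\big(d\sqrt{\log T}+d^2\big)\log^3(d+K+\chi+c^*+\log T).$$

**Theorem 3.** *Fix any $\theta\in\mathbb R^d$ and a finite pool with unique optimal arms.*

*(a) Suppose that Assumption 2 holds for this pool with $W=O(\log T)$ for all large $T$, or that the arm sets are i.i.d. with this pool as support. Then $\limsup_T R_T/\log T\le c^*$.*

*(b) Take a sequence of the first kind, with standard Gaussian noise. Any policy whose regret is $T^{o(1)}$ for every parameter in $\mathbb R^d$ has $\liminf_T R_T/\log T\ge c^*$, even if it knows the sequence.*

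Part (b) is the usual change-of-measure bound. Its fixed and i.i.d. versions are due to Lattimore and Szepesvári (2017) and Hao et al. (2020).

**Theorem 4.** *For every sequence of arm sets,*
$$R_T\le C\sqrt{dT\,(d\wedge\log(2K))\log(e+T/d)}.$$

Li et al. (2019, Theorem 2) show that the minimax regret is $\Omega(\sqrt{dT\log K\log(T/d)})$ when $K\le2^{d/2}$ and $T\ge d(\log_2K)^{1+\varepsilon}$, for a fixed $\varepsilon>0$. Theorem 4 therefore determines the minimax regret up to a constant throughout this range. By monotonicity in $K$, it also does so for larger $K$ when $d\ge2$ and $T\ge d^{2+\varepsilon}$.

Neither $\sqrt{|\alpha|}$ in Theorem 1 nor $\chi$ in Theorem 2 can be dropped. Take $d=1$, $A=\{-1,1\}$ and $\theta=\pm\mu$ with $\mu$ small. Then $c^*=0$, and there is a certificate of cost zero with $|\alpha|=2/\mu^2$. The standard two-point bound gives regret $\Omega(1/\mu)$ at time $\lceil1/\mu^2\rceil$ for one of the two signs.

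## 5 Proofs of Theorems 1 and 4

We begin with two standard tools from Abbasi-Yadkori et al. (2011).

**Lemma 1.** *Let $\xi\ge0$ be the supremum over rounds of $\|\hat\theta-\theta\|_V^2-\log\det V$. Then $\mathbb P(\xi\ge u)\le e^{(S^2-u)/2}$.*

*Proof.* For fixed $v$, the product of $\exp(\langle v,X_t\rangle\eta_t-\langle v,X_t\rangle^2/2)$ over recorded pulls is a nonnegative supermartingale. Its average over $v\sim\mathcal N(-\theta,I)$ equals $\exp\big((\|\hat\theta-\theta\|_V^2-\|\theta\|^2)/2\big)/\sqrt{\det V}$. Apply Ville's inequality. ∎

**Lemma 2.** *Any $P$ recorded pulls satisfy $\sum\nu(X_t)\le2d\log(1+P/d)$, where $\nu$ is evaluated before the pull.*

This is the elliptical potential lemma. It applies to a subset of the pulls because the other pulls only increase $V$.

Put $s_0=e^{\xi/8}$, and call a round *good* if $s\ge s_0$. Every round after a good round is good, and at most $s_0$ uncertified rounds are not good. Since $\log\det V\le d\log s$, a good round satisfies
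$$|\langle\hat\theta-\theta,v\rangle|\le\sqrt\beta\,\|v\|_{V^{-1}}\qquad\text{for all }v. \tag{3}$$

Let $\bar s,\bar n,\bar q,\bar B$ be the values after round $T$. Put
$$\sigma=\log\bar s,\qquad\bar\beta=(d+8)\sigma,\qquad\bar L=f(T)+\bar\beta.$$
Let $F_1,F_2,F_3,F_4$ be the sums of the gaps incurred in greedy, probe, fill and fallback rounds, respectively. Then
$$R_T=\mathbb E[F_1+F_2+F_3+F_4].$$

### 5.1 Bounds Valid for Every Sequence

**Lemma 3.** *We have $\mathbb EF_1\le C$ and $F_2\le4\rho(\bar n)+Cs_0$. The number $P$ of probes is at most $\bar n^2$.*

*Proof.* In a greedy round, each challenger in $A_t$ has $\hat\Delta_b\ge4r_b>0$. If the round is good, (3) shows that the pulled arm is optimal. Uncertified greedy rounds therefore cost at most $2Ss_0$, and $\mathbb Es_0\le C$ by Lemma 1.

If a certified round pulls a suboptimal arm, comparison with an optimal arm gives $\|\hat\theta-\theta\|_V^2\ge2D(A_t)\ge2f(t)+2\beta$. Hence $\xi\ge2f(t)$. This has probability at most $C/(t\log^2(et))$, which is summable.

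Since $U(x)\ge2\sqrt{\beta\nu(x)}$, a cheap arm has $\nu(x)>4\beta/\lambda(\bar n)^2\ge4d/\bar n$. Lemma 2 and $\log(1+u)\le\sqrt u$ give $4dP/\bar n\le2d\sqrt{P/d}$, so $P/d\le(\bar n/d)^2$. A good probe costs at most $U(X_t)\le\lambda(\bar n)\nu(X_t)$. By Lemma 2, these costs sum to at most $4\lambda(\bar n)d\log(e+\bar n/d)=4\rho(\bar n)$. ∎

**Lemma 4.** $\mathbb EF_4\le C\,\mathbb E\rho(\bar n)$.

The proof is in Appendix A.

**Proof of Theorem 4.** Step 2 of Algorithm 1 ensures $\bar q\le\sqrt T+1$, so $F_3\le C\sqrt T$. Also $\bar n\le T+1$. Lemmas 3 and 4 give $R_T\le C\rho(T)$. ∎

### 5.2 The Number of Fallback Rounds

From now on, impose Assumption 2, fix a certificate $\alpha$, and write $c=c(\alpha)$. We may assume that some pair is suboptimal. Taking traces in (1) then gives $|\alpha|\ge2/S^2$.

**Lemma 5.** $\rho(\bar n)\le Cd^2\sigma^2\big(c+\sqrt{W|\alpha|}+\sqrt{s_0}\big)$.

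*Proof.* Since $\log(e+\bar n/d)\le2\sigma$,
$$\rho(\bar n)\le d\sqrt{2\bar n\sigma}\qquad\text{and}\qquad\rho(\bar n)\le2d\sigma\lambda(\bar n). \tag{4}$$
The first bound settles the case $\bar n<8(s_0+W)$, so assume otherwise.

Let $t_1$ be the $\lceil\bar n/2\rceil$-th fallback round and $t_2$ the last one. All rounds in $[t_1,t_2]$ are good and have $\lambda(n)\ge\lambda_0:=\lambda(\bar n)/\sqrt2$. As $t_2-t_1\ge\bar n/4$, each set of the pool occurs at least $\bar n/(8W)$ times in $[t_1,t_2)$.

Put $\zeta=16dW\sigma/\bar n$ and fix a set $A$. At one of these occurrences, every cheap arm has $\nu\le\zeta$. Otherwise the probes made in $A$ would have $\sum\nu>2d\sigma$, contrary to Lemma 2.

Consider that round, write $\lambda=\lambda(n)$, and let $x'$ attain the maximum in the definition of $U$. Then $U(x')=2\sqrt{\beta\nu(x')}$. Whether or not $x'$ is cheap, it follows that $\nu(x')\le\zeta+4\beta/\lambda^2$. If $b=(A,x)$ and $x$ is not cheap, (3) gives
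$$\lambda\nu(x)\le U(x)\le\Delta_b+2\sqrt{\beta\nu(x)}+2\sqrt{\beta\nu(x')}.$$
Apply $2\sqrt{\beta\nu}\le\lambda\nu/2+2\beta/\lambda$ to both square roots and rearrange. We obtain
$$\nu(x_b)\le\frac{2\Delta_b}{\lambda_0}+\frac{12\bar\beta}{\lambda_0^2}+\zeta .$$
Cheap arms satisfy this inequality too. Since $V$ only grows, it holds for all pairs in round $t_2$. In that round,
$$\tau:=\operatorname{tr}(V^{-1}V_\alpha)\le\frac{2c}{\lambda_0}+|\alpha|\Big(\frac{12\bar\beta}{\lambda_0^2}+\zeta\Big). \tag{5}$$

Now $V\succeq V_\alpha/\tau$, so (1) gives $\|z_b\|_{V^{-1}}^2\le\tau\Delta_b^2/2$ for every suboptimal pair. Suppose that $\tau\le2/(25\bar\beta)$. Then $\sqrt\beta\|z_b\|_{V^{-1}}\le\Delta_b/5$, and (3) yields $\langle\hat\theta,z_b\rangle\ge4\sqrt\beta\|z_b\|_{V^{-1}}$. Thus $D(A_{t_2})\ge8\beta$, which is impossible in a fallback round.

Hence $\tau>2/(25\bar\beta)$. By (5), at least one of the following holds:
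$$\lambda_0\le C\bar\beta c,\qquad\lambda_0\le C\bar\beta\sqrt{|\alpha|},\qquad\bar n\le C\bar\beta dW\sigma|\alpha|.$$
In each case, (4) gives the claim. ∎

### 5.3 The Cost of Orders

**Lemma 6.** *Both $F_3$ and $\bar B$ are at most*
$$c\bar L+C\Big[c\sqrt{\bar\beta\bar L}+\sqrt{|\alpha|}\log\bar L+\sigma\log(eKW)\sqrt{d\bar L}+\sqrt W+s_0\Big].$$

*Proof.* Call a filled order *regular* if it was opened in a good round $t\ge W$. Only one order is open at a time, and each fill increases both $q$ and $s$. So at most $s_0+\sqrt W+1$ filled orders are not regular. Each contributes at most $C$ to $F_3$ and to $\bar B$.

**Step 1: accuracy.** Consider a good round $t\ge W$ in which an order is opened. The whole pool is listed, and every challenger has $\hat\Delta_b\ge4r_b$. By (3), $\hat x(A)=x^*(A)$ for all $A$. So the challengers are the suboptimal pairs, $\hat z_b=z_b$, and $N\le KW$. Optimal pairs have $g_b=0$. For a challenger, both $g_b$ and $\Delta_b$ lie in $[\hat\Delta_b-r_b,\hat\Delta_b+r_b]$, and both are at least $3r_b$.

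Define
$$\Phi=\Big(\sum_bh_b^{-p}\Big)^{-1/p},\qquad\epsilon=\sqrt{\beta/\Phi}.$$
We have $N^{-1/p}\min_bh_b\le\Phi\le\min_bh_b$ and $N^{1/p}\le e^{\sqrt{d/L}}\le e$. The bound $g_b\ge3r_b$ gives $h_b\ge9\beta/2$. Since some set has $D(A)<L$, we also have $\min_bh_b\le(\sqrt L+\sqrt{\beta/2})^2$. Therefore
$$\beta\le\Phi\le L+2\sqrt{\beta L}\le3L. \tag{6}$$
In particular $\epsilon\le1$, $r_b/g_b\le\epsilon$ and $\sqrt{d/L}\le\sqrt3\,\epsilon$. It follows that
$$\frac{g_b}{\Delta_b},\quad\frac{\Delta_b}{g_b},\quad N^{1/p}\ \le\ 1+C\epsilon. \tag{7}$$
The price of the order is thus at most $C$. With $\ell(V)=\min_b\Delta_b^2/(2\|z_b\|_{V^{-1}}^2)$, we also obtain
$$|\Phi-\ell(V)|\le C\epsilon\Phi\le C\sqrt{\bar\beta\bar L}. \tag{8}$$

**Step 2: the minimum index.** Evaluating (1) at the vector $V^{-1}z_b$ gives
$$\sum_a\alpha_a\langle x_a,V^{-1}z_b\rangle^2\ge2\|z_b\|_{V^{-1}}^4/\Delta_b^2.$$
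Also $1/h_b=\pi_b^{1/p}/\Phi$, and $\sum_b\pi_b^{1+1/p}\ge N^{-1/p}$ by Jensen's inequality. With (7), these give
$$\sum_a\alpha_aJ(x_a)\ge\sum_b\frac{\pi_b}{h_b}\frac{g_b^2}{\Delta_b^2}\ge\frac1{(1+C\epsilon)\Phi}.$$
On the other hand, $\sum_a\alpha_a(g_a+\delta)\le(1+C\epsilon)(c+\delta|\alpha|)$. The smallest ratio is at most the ratio of these weighted sums, so
$$\min_aI_a\le(1+C\epsilon)(c+\delta|\alpha|)\,\Phi. \tag{9}$$

**Step 3: the progress of one fill.** Consider a regular order for the pair $a$, and put $x=x_a$ and $\nu=\nu(x)\le1$. Probes cancel orders, so $V$ does not change between opening and filling. Let $\Phi'$ be the value of $\Phi$ at $V+xx^\top$, with the same $g$ and $p$. Since $V+xx^\top\preceq2V$, we have $\Phi\le\Phi'\le2\Phi$.

By the Sherman–Morrison formula, the pull multiplies $\|z_b\|_{V^{-1}}^2$ by $1-u_b$, where
$$u_b=\frac{\langle x,V^{-1}z_b\rangle^2}{(1+\nu)\|z_b\|_{V^{-1}}^2}\le\nu .$$
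Using $(1-u)^p\le1-pu+p^2u^2/2$ and $p\ge1$,
$$(\Phi'/\Phi)^{-p}=\sum_b\pi_b(1-u_b)^p\le1-pJ(x)\frac{1-p\nu/2}{1+\nu}\le e^{-pJ(x)(1-2p\nu)}.$$
Hence $J(x)(1-2p\nu)\le\log(\Phi'/\Phi)\le(\Phi'-\Phi)/\Phi$. The price is $y=I_aJ(x)\le C$, and $\Delta_a\le(1+C\epsilon)y$. Together with (9), this yields
$$\Delta_a\vee y\le(1+C\epsilon)(c+\delta|\alpha|)(\Phi'-\Phi)+Cp\nu. \tag{10}$$

**Step 4: summation.** After a reset in a good round, $g_b\le\Delta_b$ for all pairs. By (3), later updates preserve this and cause no further reset. The regular orders therefore form at most two consecutive runs with no reset inside a run.

Within a run, $V$, $g$ and $p$ never decrease, and $\Phi$ is nondecreasing in each of them. So the value $\Phi'$ of one order is at most the value $\Phi$ of the next. Discard the last order of each run, at total cost $C$. The remaining intervals $[\Phi,\Phi']$ of a run have disjoint interiors and lie in $[1,3\bar L]$.

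Since $\ell(V)$ never decreases, (8) shows that $\Phi$ drops by at most $C\sqrt{\bar\beta\bar L}$ between the runs. Telescoping and (6) give
$$\sum(\Phi'-\Phi)\le\bar L+C\sqrt{\bar\beta\bar L}.$$
Comparison with integrals, using $\Phi'\le2\Phi$, gives
$$\sum\epsilon(\Phi'-\Phi)\le C\sqrt{\bar\beta\bar L},\qquad\sum\frac{\Phi'-\Phi}{\Phi}\le C\log\bar L.$$
Lemma 2 gives $\sum p\nu\le2\sigma\log(eKW)\sqrt{d\bar L}$.

Regular orders opened while $B<\sqrt{|\alpha|}$ have $\sum(1\wedge y)\le\sqrt{|\alpha|}$, so they contribute at most $C\sqrt{|\alpha|}$. For the others, (6) gives $\delta|\alpha|\le3\sqrt{|\alpha|}/\Phi$. Summing (10) over these orders proves the lemma. ∎

### 5.4 The Clock

**Lemma 7.** $\sigma\le C(\Lambda+\xi)$.

*Proof.* Let $t$ be an uncertified greedy round with $W\vee\bar q^2<t\le T-W$. We claim that one of the next $W$ rounds is not greedy.

Suppose that all are greedy. Then $V$ and $\hat\theta$ do not change, and every set of the pool is played greedily. Since $\beta$ is nondecreasing, every set had $D(A)\ge8\beta$ already in round $t$. That round also had $D(A_t)<L$ and $q<\sqrt t$, so an order was open at its end. The set of this order occurs within $W$ rounds, and that round is not greedy. This proves the claim.

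Counting uncertified rounds now gives
$$\bar s\le3+\bar q^2+2W+(W+1)(P+\bar q+\bar n).$$
We have $P\le\bar n^2$ and $\bar n\le\rho(\bar n)^2$. Each fill adds at least $1/(\bar B\bar L)$ to $B$, so $\bar q\le\bar B^2\bar L$. Lemmas 5 and 6, with $c\le2S|\alpha|$, therefore give $\bar s\le(e^\Lambda\sigma s_0)^C$. Thus $\sigma\le C(\Lambda+\xi+\log\sigma)$, and the last term can be absorbed. ∎

**Proof of Theorem 1.** Lemmas 1 and 7 give $\mathbb E[\sigma^ks_0]\le C\Lambda^k$ for $0\le k\le3$. By Lemmas 3, 4 and 5, and since $|\alpha|\ge2/S^2$,
$$\mathbb E[F_1+F_2+F_4]\le Cd^2\Lambda^2\big(c+\sqrt{W|\alpha|}\big).$$
Next, $\bar L\le\log T+C(\Lambda+d\sigma)$. Taking expectations in Lemma 6 gives
$$\mathbb EF_3\le c\log T+C\Lambda^3\Big[(1+c)\big(\sqrt{d\log T}+d\big)+\sqrt{W|\alpha|}\Big].$$
Adding these bounds, and using $|\alpha|\ge2/S^2$ once more, completes the proof. ∎

## 6 The "End of Optimism" Instance

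We report no experiments, but the bound can be evaluated on an instance that Bian and Tan simulate. Let $\theta=(1,0)$, with arms $(1,0)$, $(0,1)$ and $(1-\varepsilon,2\varepsilon)$, where $0<\varepsilon\le1/4$. On instances of this type, optimistic algorithms have asymptotic regret of order $\varepsilon^{-1}\log T$ (Lattimore and Szepesvári, 2017).

The first arm supplies information about the first coordinate for free. So $c^*$ is the minimum of $\alpha_2+\varepsilon\alpha_3$ subject to $\alpha_2+4\varepsilon^2\alpha_3\ge8$, which is 8. Since $\chi=2$, Theorem 2 gives
$$R_T\le8\log T+C\sqrt{\log T}\,\log^3(15+\log T)$$
for all $T\ge2$ and all such $\varepsilon$, with one absolute constant $C$.

## 7 Future Work

We have not optimized the constants or the powers of $d$ and $\Lambda$ in the remainder. It would be useful to remove the logarithmic dependence on $c^*$ in Theorem 2. As in earlier work, the instance-dependent results require unique optimal arms. With ties, or with arm sets that do not recur, we prove only the worst-case bound. Adaptively chosen arm sets and generalized linear rewards are also not covered.

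## Appendix A: Proof of Lemma 4

**Independence.** Each observation goes to the record of Algorithm 1, goes to one layer of Algorithm 2, or is discarded. Its destination is chosen before it is seen. We may therefore draw an independent copy of $\eta_t$ for each destination without changing the law of the process.

Condition on the copies belonging to Algorithm 1. This fixes $\bar n$ and the sequence of sets given to Algorithm 2. The block lengths $m$ used in $\bar n-1$ calls satisfy $\sum\rho(m)\le C\rho(\bar n)$. It is thus enough to bound the expected regret of a block by $C\rho(m)$. If $H=0$, this follows from $m\le\rho(m)$, so assume $H\ge1$.

**Estimation errors.** Fix a round and a layer $j$. If the round passes the layer, let
$$e_j=\max_{x\in A^j}|\langle\hat\theta_j-\theta,x\rangle|,$$
and otherwise let $e_j=0$. Condition also on the copies belonging to layers below $j$. This fixes the rounds that reach layer $j$, their sets $A^j$, and the arms given to layer $j$. The noise of layer $j$ remains independent.

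In a round that passes, every $x\in A^j$ has $\|x\|_{V_j^{-1}}\le\omega_j$. Let $Z=V_j^{-1/2}\sum X_t\eta_t$, with the sum over the observations of this layer. Then
$$e_j\le\omega_j(S+G),\qquad G=\max_{x\in A^j}|\langle V_j^{-1/2}x,Z\rangle|/\omega_j .$$
Every unit projection of $Z$ is 1-sub-Gaussian. A union bound over arms gives $\mathbb P(G>u)\le2Ke^{-u^2/2}$. Also $G\le\|Z\|$, so a $1/2$-net of the sphere gives $\mathbb P(G>u)\le5^de^{-u^2/8}$. Hence $\mathbb P(G>u)\le e^{2\kappa-u^2/8}$.

Put $u_j=\sqrt{32(\kappa+H-j)}$, so that $2^{-j}=2u_j\omega_j$. Integrating the tail gives $\mathbb E(G-u_j)_+\le e^{-4(H-j)}$. Moreover $(S-u_j)_+\le Ce^{-4(H-j)}$, because the left side vanishes when $H-j\ge S^2/32$. Therefore
$$\sum_{j=1}^H\mathbb E(e_j-2^{-j})_+\le C\sum_{j=1}^H2^{-j}e^{-4(H-j)}\le C2^{-H}. \tag{11}$$

**Regret.** Passing layer $j$ lowers the best available mean by at most $2(e_j-2^{-j})_+$. Indeed, if the best arm is removed, its estimate trails that of the surviving empirical leader by more than $2^{1-j}$. After layer $j$ is passed, the means in $A^{j+1}$ differ by at most $2^{1-j}+2e_j$. A round that passes exactly $i\ge0$ layers thus has regret at most
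$$C2^{-i}+4\sum_j(e_j-2^{-j})_+ .$$
By (11), the second term contributes at most $Cm2^{-H}\le C\rho(m)$ over the block in expectation. The same bound covers the first term in rounds with $i=H$.

By the elliptical potential lemma, at most $2d\log(1+m/d)/\omega_j^2$ rounds stop at layer $j$. Their first terms sum to at most
$$Cd\log(1+m/d)\sum_{j=1}^H(\kappa+H-j)2^j\le Cd\kappa\log(1+m/d)\,2^H\le C\rho(m),$$
where the last step uses $2^H<2m/\rho(m)$. ∎

## Appendix B: Proof of Theorem 2

We use a standard equivalence. For vectors $x_i$, weights $\alpha_i\ge0$ and $\gamma>0$,
$$\sum_i\alpha_ix_ix_i^\top\succeq zz^\top/\gamma\iff z=\sum_iw_ix_i\ \text{ for some }w\text{ with }\sum_iw_i^2/\alpha_i\le\gamma. \tag{12}$$
Here $w_i=0$ when $\alpha_i=0$. The right side implies the left by Cauchy–Schwarz. For the converse, take $w_i=\alpha_i\langle x_i,M^+z\rangle$, where $M^+$ is the pseudoinverse of $\sum_i\alpha_ix_ix_i^\top$.

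**Lemma 8.** *In the setting of Theorem 2, suppose $\chi<\infty$ and let $0<\varepsilon\le1$. There is a certificate $\alpha$ with*
$$c(\alpha)\le(1+2\varepsilon)(c^*+\varepsilon),\qquad\sqrt{|\alpha|}\le C\chi(1+c^*)/\varepsilon .$$

*Proof.* We index pairs by arms. Put $c'=c^*+\varepsilon$, and take a certificate $\alpha^0$ of cost at most $c'$. Let $\Pi$ be the orthogonal projection onto the complement of the optimal arm $x^*$, and put $Q=\Pi V_{\alpha^0}\Pi$. By (1), every suboptimal arm satisfies
$$(\Pi x)(\Pi x)^\top\preceq\tfrac12\Delta_x^2Q .$$

**Removing arms with small gaps.** The arms with $\Delta_x<\varepsilon/c'$ contribute to $Q$ at most $\frac12\sum\alpha_x^0\Delta_x^2\,Q\preceq\frac\varepsilon2Q$. Let $E$ be the set of the other arms. Then
$$\sum_{x\in E}\alpha_x^0(\Pi x)(\Pi x)^\top\succeq\frac Q{1+\varepsilon},\qquad\sum_{x\in E}\alpha_x^0\le\frac{c'^2}\varepsilon .$$

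**The weight of the optimal arm.** Fix any suboptimal arm $a$. Applying (12) to the projected vectors gives coefficients with
$$a-x^*=\sum_{x\in E}w_x(x-x^*)+w_0x^*,\qquad\sum_{x\in E}\frac{w_x^2}{\alpha_x^0}\le\frac{(1+\varepsilon)\Delta_a^2}2\le\Delta_a^2 .$$
By Cauchy–Schwarz,
$$\Big|\sum w_x\Big|\le\Delta_ac'/\sqrt\varepsilon,\qquad\Big|\sum w_x\Delta_x\Big|\le\Delta_a\sqrt{2Sc'}.$$
If $A$ has an intercept $v$, taking the inner product with $v$ shows that $w_0=0$. Otherwise, the inner product with $\theta$ gives $w_0\mu^*=\sum w_x\Delta_x-\Delta_a$. In both cases, the total coefficient of $x^*$ satisfies
$$\Big|w_0-\sum w_x\Big|\le\Delta_a\Gamma/\sqrt\varepsilon,\qquad\text{where }\Gamma=C\chi(1+c^*).$$

Keep the weights $\alpha^0$ on $E$, give $x^*$ weight $2\Gamma^2/\varepsilon^2$, and give the other arms weight zero. The representation of $a-x^*$ then has weighted sum of squares at most $(1+2\varepsilon)\Delta_a^2/2$. By (12), multiplying all weights by $1+2\varepsilon$ yields a certificate. It has the stated cost and size. ∎

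**Proof of Theorem 2.** The claim is vacuous if $\chi=\infty$. Otherwise apply Theorem 1 with $W=1$ to the certificate of Lemma 8, with $\varepsilon=1\wedge(d/\sqrt{\log T})$. Then
$$c(\alpha)\log T\le c^*\log T+C(1+c^*)d\sqrt{\log T},$$
$$d^2\sqrt{|\alpha|}\le C\chi(1+c^*)\big(d^2+d\sqrt{\log T}\big).$$
Finally, $c(\alpha)\le3(1+c^*)$ and $\Lambda\le C\log(d+K+\chi+c^*+\log T)$. ∎

## Appendix C: Proof of Theorem 3

**(a)** The algorithm does not use $S$, so Theorem 1 applies to every $\theta$. For a fixed certificate and $W=O(\log T)$, its remainder is $O(\sqrt{\log T}(\log\log T)^3)$. Hence $\limsup R_T/\log T\le c(\alpha)$, and we take the infimum over $\alpha$.

For i.i.d. sets with smallest probability $p_0$, condition on the sequence and take $W=\lceil3p_0^{-1}\log T\rceil$. With probability $1-O(T^{-2})$, every set occurs in every window of length $W$ up to time $T$. The complementary event contributes $o(1)$ to the regret.

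**(b)** Assume that the lower limit is finite. Pass to a subsequence attaining it along which the expected number of pulls of each suboptimal pair $b$, divided by $\log T$, converges to some $\alpha_b$. Give optimal pairs weight zero. The lower limit then equals $c(\alpha)$.

Let $F$ be the span of the optimal arms. Fix a suboptimal pair $b=(A,x)$ and a vector $v\perp F$ with $\langle v,z_b\rangle>\Delta_b$. Under the parameter $\theta-v$, the arm $x^*(A)$ is suboptimal. Let $\mathcal E$ be the event that this arm is pulled in at least half of the occurrences of $A$. There are at least $\lfloor T/W\rfloor=T^{1-o(1)}$ occurrences, so the assumption on the policy gives
$$\mathbb P_\theta(\mathcal E^c)+\mathbb P_{\theta-v}(\mathcal E)\le T^{-1+o(1)}.$$
By the Bretagnolle–Huber inequality, the Kullback–Leibler divergence between the two laws is at least $(1-o(1))\log T$. It equals $\frac12\mathbb E_\theta\sum_t\langle v,X_t\rangle^2$, so $v^\top V_\alpha v\ge2$.

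By scaling, $v^\top V_\alpha v\ge2\langle v,z_b\rangle^2/\Delta_b^2$ for all $v\perp F$. Apply (12) to the projections onto $F^\perp$. It expresses each $z_b$ as a vector in $F$ plus a sum $\sum w_ax_a$ with $\sum w_a^2/\alpha_a\le\Delta_b^2/2$. For any $\varepsilon>0$, the weights $(1+\varepsilon)\alpha$ therefore become a certificate once the optimal pairs receive large enough weights. Thus $c^*\le(1+\varepsilon)c(\alpha)$, and letting $\varepsilon\to0$ finishes the proof. ∎
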